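# On Learning Features from the Variance of Unbiased Online Recurrent Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient estimate of Unbiased Online Recurrent Optimization (UORO) has a variance that grows with the number of hidden units, and much effort has gone into removing it. We prove that this variance is itself a learning algorithm. Train a wide recurrent network by plain UORO, from zero weights and with small signals, to respond at step $T$ to an input $x\in\mathbb R^d$ given at step 1. The noise in the updates then makes the kernel of the final state proportional to $x^\top M^{2^T-1}x'$, where $M=\mathbb E[y^2xx^\top]$ and $y$ is the label. In other words, the network runs the power method by repeated squaring. With $T=\log_2\log d+O(1)$, it finds the relevant direction of a Hermite target of any fixed degree in $d^{1+o(1)}$ episodes, at every width above a polynomial in $d$. At degree $k$, fixed representations and exact gradient descent with label-independent noise both need $d^{\Omega(k)}$ resources. The zero-mean term of REINFORCE, which baselines are designed to cancel, learns features in the same way.

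**Keywords:** recurrent neural networks, credit assignment, gradient variance, feature learning

## 1. Introduction

A network can learn without a backward pass by perturbing its hidden units, measuring the effect on the loss, and broadcasting that one number to all its weights. REINFORCE (Williams, 1992) does this with real perturbations. UORO (Tallec and Ollivier, 2018) does it with infinitesimal ones, and so approximates Real-Time Recurrent Learning without bias.

Cooijmans and Martens (2019) connected these two algorithms and computed the variance of UORO. They showed that projecting onto a random direction in the space of $H$ hidden units multiplies the variance by a factor of order $H$. This suggests a pessimistic answer to the question behind their analysis, which is whether such methods can train large networks. About $H$ episodes must be averaged before the gradient emerges from the noise, so a network that has seen far fewer should have learned no features.

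We show that this conclusion is false. The gradient is indeed lost in the noise. But the amplitude of the noise is proportional to the error, so the weights diffuse fastest along the inputs that cause large errors. In the input weights this is only a constant-factor effect. The recurrent weights, however, diffuse along the hidden states, which already carry the effect, and each time step therefore squares it. After about $\log_2\log d$ steps it outweighs all $d$ irrelevant directions together.

Our proof concerns online training with constant learning rates and one update per episode. Input and recurrent weights are trained together, with no transformation of the labels and no reuse of data. To our knowledge, this is the first proof that a perturbation method learns features beyond the reach of kernel methods from a number of examples that does not depend on the width.

## 2. Outline of the Paper

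Section 3 specifies the network and the algorithm, and Section 4 reviews earlier work. In Section 5 we rewrite training in coordinates whose dimension does not depend on the width, and obtain the infinite-width limit.

Section 6 states our main result, Theorem 2, which identifies the learned kernel at finite width. Section 7 derives a learning guarantee from it and shows that the mean of the update cannot account for that guarantee. Section 8 treats REINFORCE. The appendices prove Theorem 2.

## 3. Unbiased Online Recurrent Optimization

An episode consists of inputs $x_1,\dots,x_T\in\mathbb R^d$ and a label $y$. From $h_0=0$ the network computes

$$z_t=Wh_{t-1}+Ux_t,\qquad h_t=\tanh(z_t)\in\mathbb R^H,\qquad f=v^\top h_T,$$

and incurs the loss $\frac12(f-y)^2$. The readout is fixed at $v=\mathbf 1/H$, where $\mathbf 1$ is the vector of ones. Put $D_t=\operatorname{diag}(\tanh'(z_t))$. The adjoints $b_t=\nabla_{z_t}f$ satisfy

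$$b_T=D_Tv,\qquad b_t=D_tW^\top b_{t+1}.$$

UORO draws independent vectors $u_t\sim\mathcal N(0,I_H)$ and carries a tangent forward from $\tilde h_0=0$:

$$\tilde h_t=D_t(W\tilde h_{t-1}+u_t),\qquad \dot f=v^\top\tilde h_T=\sum_t b_t^\top u_t.$$

Its unbiased estimates of the gradients with respect to $U$ and $W$ are

$$(f-y)\,\dot f\sum_tu_tx_t^\top\qquad\text{and}\qquad(f-y)\,\dot f\sum_tu_th_{t-1}^\top .$$

This is the total gradient estimate of Cooijmans and Martens (2019), with projection in preactivation space and no rescaling ($Q=I$ in their notation).

We start from $U=0$, $W=0$ and take one gradient step after each of $N$ episodes. We write the two learning rates as $\varepsilon\eta\sqrt H$ for $U$ and $\eta/(\varepsilon\sqrt H)$ for $W$. Episode $n$ then contributes

$$\Delta U=\varepsilon\eta\,c_n\sum_tu_{n,t}x_{n,t}^\top,\qquad \Delta W=\frac{\eta\,c_n}{\varepsilon H}\sum_tu_{n,t}h_{n,t-1}^\top,\qquad c_n=\sqrt H\,(y_n-f_n)\dot f_n.\tag{1}$$

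The parameter $\varepsilon$ sets the size of the hidden states, and $\eta$ sets the speed of learning. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

## 4. Other Approaches to Perturbation and Feature Learning

Work on perturbation methods has treated their variance as a cost. Werfel et al. (2005) computed the resulting slowdown in linear networks. Mujika et al. (2018) and Cooijmans and Martens (2019) remove the factor $H$ by spending $H$ times more computation. Li et al. (2026) and Huebotter et al. (2026) shape the distribution of the perturbations. Malladi et al. (2023) obtain dimension-free descent rates by assuming a Hessian of low effective rank. In these analyses, progress comes from the mean of the update.

The closest work is that of Hiratani et al. (2022). They found that the training time of node perturbation can depend only weakly on the hidden width. They also observed that its noise makes the weights diffuse, and identified this as a source of instability. We study the anisotropy of that diffusion. The resulting weights are Gaussian with a learned covariance, like those in the rainbow model of Guth et al. (2024). This limit differs from the gradient-driven one of Yang and Hu (2021).

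Recovering a direction from a label-weighted covariance is a classical idea (Li, 1992; Netrapalli et al., 2013). On a Hermite target of degree $k\ge3$, online spherical SGD needs about $d^{k-1}$ samples (Ben Arous et al., 2021), and correlational queries face a $d^{k/2}$ barrier (Damian et al., 2022). Nearly linear sample complexity is known through label transformations (Chen and Meka, 2020) and through backpropagation with reused data (Arnaboldi et al., 2024; Lee et al., 2024). What is new here is that UORO's noise both forms such a covariance and extracts its top eigenspace.

## 5. UORO at Large Width

### 5.1 Derivation

Let $G\in\mathbb R^{H\times NT}$ be the standard Gaussian matrix whose columns are the vectors $u_{m,s}$. By Equation 1, every preactivation lies in its range:

$$z_{n,t}=\varepsilon G\psi_{n,t},\qquad\psi_{n,t}\in\mathbb R^{NT}.$$

Define the normalized state $\hat h(\psi)=\tanh(\varepsilon G\psi)/(\varepsilon\sqrt H)$, and set $\psi_{n,0}=0$. Coordinate $(m,s)$ of $\psi_{n,t}$ is zero for $m\ge n$. For $m<n$ it is exactly

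$$\psi_{n,t}[m,s]=\eta\,c_m\Bigl(x_{m,s}^\top x_{n,t}+\hat h(\psi_{m,s-1})^\top\hat h(\psi_{n,t-1})\Bigr).\tag{2}$$

During episode $n$ we also have

$$W=GY/\sqrt H,\tag{3}$$

where row $(m,s)$ of $Y$ is $\eta c_m\hat h(\psi_{m,s-1})^\top$ for $m<n$, and zero otherwise.

Finally, let

$$g_n=b_{n,T}^\top u_{n,T}/|b_{n,T}|.$$

Because $u_{n,T}$ is fresh, $g_n$ is standard normal and independent of the earlier episodes and of the current inputs and label.

### 5.2 The Gradient Drops Out

**Theorem 1.** *Fix $N,T,\eta,\varepsilon$ and any inputs and labels, and let $\gamma\sim\mathcal N(0,I_{NT})$. As $H\to\infty$, the vectors $\psi_{n,t}$ converge jointly in distribution to the solution of Equation 2 with the substitutions*

$$\hat h(\psi)^\top\hat h(\psi')\ \to\ \varepsilon^{-2}\,\mathbb E_\gamma\bigl[\tanh(\varepsilon\gamma^\top\psi)\tanh(\varepsilon\gamma^\top\psi')\bigr],$$

$$c_n\ \to\ y_ng_n\,\mathbb E_\gamma\bigl[\tanh'(\varepsilon\gamma^\top\psi_{n,T})^2\bigr]^{1/2}.$$

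*Proof.* The quantities $\hat h(\psi)^\top\hat h(\psi')$, $f$, $H|b_T|^2$ and $G^\top b_T$ are averages over the rows of $G$. The summands are continuous in the coefficient vectors and have integrable envelopes. By the uniform law of large numbers, these averages converge to their expectations uniformly on compact sets. The expectations for $f$ and $G^\top b_T$ are zero, since their summands are odd in the row of $G$.

Now use induction on $n$, and on $t$ within an episode. Earlier coefficients and scalars are bounded in probability, so the same holds for $\psi_{n,t}$, $\|Y\|$ and $\|W\|$. By Equation 3, $\sqrt H\,W^\top b_T=Y^\top G^\top b_T$ tends to zero in norm. Hence $\sqrt H|b_t|\to0$ for $t<T$, and $\sqrt H\dot f_n=\sqrt H|b_T|g_n+o_P(1)$. The continuous mapping theorem completes the induction. ∎

The limiting law does not change if we flip the sign of any label. Whatever the network learns in this limit, it does not learn by following the gradient.

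## 6. Variance Analysis

### 6.1 A Delayed Response Task

From now on the input $x\sim\mathcal N(0,I_d)$ arrives at step 1, and all later inputs are zero. We write $x_n$ for the input of episode $n$, and take the pairs $(x_n,y_n)$ to be i.i.d. The label may be noisy, but it depends on $x$ only through $\Theta^\top x$. Here $\Theta\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns.

Put $\Pi=\Theta\Theta^\top$, $\Pi^\perp=I-\Pi$ and

$$M=\mathbb E[y^2xx^\top].$$

The matrix $M$ commutes with $\Pi$, and $M\Pi^\perp=\mathbb E[y^2]\,\Pi^\perp$.

### 6.2 Each Time Step Squares the Kernel

To see the mechanism, replace $\hat h(\psi)^\top\hat h(\psi')$ in Equation 2 by $\psi^\top\psi'$, and replace $c_m$ by $\omega_m=y_mg_m$. Appendix C bounds the cost of both replacements.

Call the coordinates $(\cdot,s)$ *block $s$*. The idealized solution $\psi^\circ_{n,t}$ vanishes outside block $t$, where it equals $A_t(n)x_n$. Row $m$ of $A_t(n)\in\mathbb R^{N\times d}$ is $\eta\omega_mx_m^\top K_{t-1}(m)$ for $m<n$, and zero otherwise. The kernels are given by $K_0=I$ and

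$$K_t(n)=A_t(n)^\top A_t(n)=\eta^2\sum_{m<n}K_{t-1}(m)\,\omega_m^2x_mx_m^\top\,K_{t-1}(m).\tag{4}$$

This follows by induction on $t$ from the identity $A_t(m)^\top A_t(n)=K_t(m)$ for $m\le n$.

Since $\mathbb E[\omega^2xx^\top]=M$, Equation 4 behaves like the map $K\mapsto KMK$. It produces multiples of $M,M^3,M^7$, and so on. Our main theorem shows that the actual network does the same.

**Theorem 2.** *Fix $r$, the joint law of $(\Theta^\top x,y)$, and constants $q\in(0,1]$ and $\kappa\ge1$, with $\mathbb Ey^2>0$ and $\mathbb E\exp(|y|^{1/\kappa})<\infty$. There is a constant $C_0$ such that the following holds for all large $d$. Suppose that*

$$2^T\le\kappa\log d,\qquad d(\log d)^{2C_0T}\le N\le d^\kappa,\qquad\eta^2=\frac q{N\|M\|},$$

$$\varepsilon+H^{-1/2}\le N^{-4}(q/4)^{2^T}.\tag{5}$$

*Train by UORO for $N$ episodes, and then draw $N$ fresh inputs. With probability at least $1-1/d$, any two of them, equal or not, satisfy*

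$$\left|\frac{h_T(x)^\top h_T(x')}{Z}-\frac{x^\top M^px'}{\operatorname{tr}M^p}\right|\le(\log d)^{C_0T}\sqrt{\frac dN},\qquad p=2^T-1,$$

*where $Z>0$ is a deterministic normalization.*

The factor $(\log d)^{C_0T}$ is $\exp(O((\log\log d)^2))=d^{o(1)}$. So the error vanishes after $d^{1+o(1)}$ episodes. Equation 5 requires only a polynomial width, and the theorem holds uniformly over all larger widths.

## 7. Learning from the Variance

### 7.1 A Sharp Threshold in the Number of Time Steps

Suppose that $M\propto\varrho\,\Pi+\Pi^\perp$ for some $\varrho>1$. When $r=1$ and $\Theta=\theta$, this only asks that $y^2$ be positively correlated with $(\theta^\top x)^2$. Two examples are:

- the Hermite target $y=\mathrm{He}_k(\theta^\top x)/\sqrt{k!}$, for which $\varrho=2k+1$;
- the product of the $r$ coordinates of $\Theta^\top x$, a Gaussian analogue of parity, for which $\varrho=3$.

The share of the trace of $M^p$ that lies in the relevant subspace is

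$$\frac{r\varrho^{\,2^T-1}}{r\varrho^{\,2^T-1}+d-r}.$$

It passes from $o(1)$ to $1-o(1)$ within two time steps, at $T=\log_2\log d+O(1)$. For the cubic Hermite target, the factors $\varrho^p$ at $T=1,2,3,4$ are $7$, $343$, about $8\cdot10^5$ and about $5\cdot10^{12}$.

Above the threshold, distances between final states are distances between the vectors $\Theta^\top x$, up to scale and a vanishing error. Any simple predictor can then fit the label.

**Corollary 3.** *Let $y$ be a fixed polynomial in $\Theta^\top x$, with $M$ as above. Let $T$ be the least integer with $\varrho^p\ge d^2$, and let $N=\lceil d^{1+\alpha}\rceil$ for a fixed $\alpha\in(0,1)$. Train as in Theorem 2. Then store $d$ further labelled examples, and predict by the nearest neighbour in the space of final states. The expected squared error is at most $d^{-c}$ for some $c>0$ and all large $d$, uniformly over the widths allowed by Equation 5.*

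*Proof.* Let $c$ denote small positive constants. With probability $1-O(1/d)$, all stored inputs and the test input have $|x|^2\le2d$ and $|\Theta^\top x|\le\log d$. With the same order of failure probability, Theorem 2 gives

$$\frac rZ|h_T(x)-h_T(x')|^2=|\Theta^\top(x-x')|^2+O(d^{-c})$$

for every pair of them.

Cover $[-\log d,\log d]^r$ by $d^{1/2+o(1)}$ disjoint cubes of side $d^{-1/(2r)}$. A cube of mass $\mu$ contains the test point and no stored point with probability $\mu(1-\mu)^d\le1/d$. So with probability $1-d^{-c}$, the chosen neighbour satisfies $|\Theta^\top(x-x')|\le d^{-c}$. Its label is then within $d^{-c}$ of the true one.

On the remaining event we apply the Cauchy–Schwarz inequality. The largest of the $d+1$ absolute labels has a fourth moment that is polylogarithmic in $d$. ∎

For both examples above, with $q=1$, it suffices to take $\varepsilon=d^{-15}$ and any $H\ge d^{30}$. We have not optimized these exponents. What matters below is that they do not depend on the degree of the target.

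### 7.2 The Mean of the Update Does Not Suffice

For $T\ge2$, the exact gradient at zero weights vanishes on every episode, so backpropagation never moves. The variant of UORO without spatial projection (Mujika et al., 2018; Cooijmans and Martens, 2019) does move. However, the columns of its updates are combinations of adjoints, so all hidden units stay identical. The averaging over units behind Equation 4 never takes place.

The next proposition shows that the difficulty for the mean gradient persists under other initializations and architectures. Its proof is a standard argument (Shamir, 2018; Abbe and Boix-Adserà, 2022), included to make the comparison precise.

**Proposition 4.** *Let $y_\theta=\mathrm{He}_k(\theta^\top x)/\sqrt{k!}$ with $\theta$ uniform on the sphere, and put $\beta=(2k/d)^{k/2}$. Train any model $f(x;w)$ by $J$ steps of gradient descent on the population squared loss, with initialization and step sizes independent of $\theta$. Add to each gradient a centred Gaussian with covariance at least $\tau^2I$. This covariance may depend on past weights, but not otherwise on $\theta$. Assume $\mathbb E|\nabla_wf|^2\le R^2$ at every step of the run in which all labels are zero.*

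*Then any predictor from an $n$-dimensional space of functions, determined by the final weights and by unlabelled inputs, has expected squared error at least*

$$1-n\beta-\frac{R\sqrt{J\beta}}{2\tau}.$$

*Proof.* In Gaussian $L^2$ we have $\langle y_\theta,y_{\theta'}\rangle=(\theta^\top\theta')^k$. The operator $\mathbb E_\theta[y_\theta\otimes y_\theta]$ therefore has squared Hilbert–Schmidt norm $\mathbb E(\theta^\top\theta')^{2k}\le\beta^2$. It follows that

$$\mathbb E_\theta\langle\varphi,y_\theta\rangle^2\le\beta\|\varphi\|_{L^2}^2\quad\text{for every }\varphi.\tag{6}$$

The true gradient differs from the zero-label gradient by $\mathbb E_x[y_\theta\nabla_wf]$. By Equation 6 and the chain rule, the KL divergence of the zero-label run from the true run is at most $JR^2\beta/(2\tau^2)$ on average over $\theta$. Pinsker's inequality bounds their average total variation distance by $R\sqrt{J\beta}/(2\tau)$.

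The squared distance from $y_\theta$ to the space of predictors lies in $[0,1]$. In the zero-label run that space is independent of $\theta$. Applying Equation 6 to an orthonormal basis shows that the squared distance then has mean at least $1-n\beta$. ∎

The proposition covers nearest neighbours and kernel ridge regression on $n$ examples. Taking $J=0$ covers every fixed representation. If $n,J,R$ and $1/\tau$ are at most $d^a$ and $k>10a$, the lower bound tends to 1, the error of predicting zero. Corollary 3 succeeds for every fixed $k$ with $O(d^{1+\alpha})$ examples. Thus UORO's advantage comes from the dependence of its noise on the label. The proposition does not cover single-example backpropagation, whose sampling noise also depends on the label.

## 8. REINFORCE Without a Baseline

Add noise $\sigma u_t$ to the preactivations. REINFORCE then replaces the scalar $(f-y)\dot f$ by the perturbed loss divided by $\sigma$. Cooijmans and Martens (2019) showed that for small $\sigma$ such an estimate is the UORO estimate plus a zero-mean term of order $1/\sigma$.

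Multiply our learning rates by $\sigma/\sqrt H$ and let $\sigma\to0$. Only the zero-mean term survives, and the update becomes Equation 1 with

$$c_n=-\tfrac12(f_n-y_n)^2.$$

This scalar does not depend on the current perturbations. Every update therefore has conditional mean exactly zero.

**Corollary 5.** *Theorem 2 holds for this rule, with $M=\frac14\mathbb E[y^4xx^\top]$.*

*Proof.* Take $\omega_n=-y_n^2/2$. Appendices A and B use only that the pairs $(x_n,\omega_n)$ are i.i.d., that $\omega_n$ has stretched-exponential tails and is not identically zero, and that it depends on $x_n$ only through $\Theta^\top x_n$. Appendix C uses the form of $c_n$ only to prove Equation 11. Here that bound follows from $|c_n-\omega_n|\le|f_ny_n|+f_n^2/2$ and the estimate of $f_n$ given there. ∎

## 9. Conclusions

At widths far beyond the number of episodes, the gradient in UORO's estimate is negligible, yet the network can still learn features. Its noise forms an error-weighted covariance, and its time steps square the resulting kernel repeatedly. On Hermite targets of any degree this takes a number of examples nearly linear in the input dimension. The trace of an estimator's covariance is therefore not enough to judge it, since reducing that trace can remove the mechanism by which the network learns.

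Theorem 2 has limits. It assumes zero initial weights, Gaussian inputs without distractors, and no greedy rescaling. It requires signals small enough that $\tanh$ is nearly linear, so the network's own output stays near zero and a separate predictor fits the label. It also retains only the top eigenspace of $M$. Theorem 1 describes signals of any size, and we leave the analysis of its saturated regime open.

## Appendix A. Supporting Results

Put $L=\log d$ and $\delta=\sqrt{d/N}$. The letter $C$ denotes constants that depend only on the quantities fixed in Theorem 2, and never on $t$ or $n$. Note that $\eta^2N$ is such a constant.

An event is *overwhelming* if its complement has probability smaller than every power of $1/d$. We intersect only polynomially many such events. A quantity indexed by $m$ is *predictable* if it is determined by the episodes before $m$.

The following bounds are overwhelming, for any predictable matrix $B_m$:

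$$|x_m|^2\le2d,\qquad|y_m|+|g_m|+|\omega_m|\le L^C,\qquad|B_mx_m|\le L\|B_m\|_F.\tag{7}$$

The last follows from $\mathbb E\exp(|Bx|^2/(4\|B\|_F^2))\le\sqrt2$.

We use the matrix Freedman inequality (Tropp, 2011). Suppose a $d_1\times d_2$ matrix martingale starts at zero, has increments of norm at most $R$, and has both predictable quadratic variations of norm at most $V$. Then its norm ever exceeds $a$ with probability at most $(d_1+d_2)\exp(-a^2/(2V+2Ra/3))$.

**Claim 6.** *Let $P_m$ and $Q_m$ be predictable matrices of norm at most 1, with at most $N$ rows and columns. With overwhelming probability, for all $n\le N$,*

$$\Bigl\|\sum_{m\le n}P_m(\omega_m^2x_mx_m^\top-M)Q_m\Bigr\|\le L^CN\delta.$$

*Proof.* Let $\Xi_m=\omega_m^2x_mx_m^\top$ when $|x_m|^2\le2d$ and $|\omega_m|\le L^C$, and let $\Xi_m=0$ otherwise. With overwhelming probability no term is changed. By Cauchy–Schwarz, $\|\mathbb E\Xi_m-M\|\le1/N$.

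We have $\|\Xi_m\|\le dL^C$ and $\mathbb E\Xi_m^2\preceq dL^CM$. So the martingale with increments $P_m(\Xi_m-\mathbb E\Xi_m)Q_m$ has $R\le dL^C$ and $V\le NdL^C$. Since $N\ge d$, Freedman's inequality gives the claim. ∎

We will apply Claim 6 to matrices that are bounded only on an overwhelming event. To do so, we set them to zero whenever they exceed the bound. This preserves predictability.

## Appendix B. The Idealized Recursion

Define monomials by $k_0=1$ and $k_t(\tau)=\int_0^\tau k_{t-1}(\tau')^2\,d\tau'$. Then

$$k_t(\tau)=\frac{\tau\,k_{t-1}(\tau)^2}{2^t-1}=a_t\tau^{2^t-1},\qquad4^{-2^t}\le a_t\le1.$$

The lower bound holds because $\log_2(1/a_t)\le\sum_{j\le t}j2^{t-j}\le2^{t+1}$.

An operator-norm approximation of $K_T$ will not be enough, because its error could accumulate over $d$ irrelevant directions. We therefore run the recursion separately on the two subspaces, each with its own scale, and then show that they barely interact.

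For $S\in\{\Pi,\Pi^\perp\}$, let $A_t^S$ and $K_t^S$ be defined as in Section 6.2, but starting from $K_0^S=S$. Then $K_t^S=SK_t^SS$. Put

$$\sigma_t^S=k_t(\eta^2N\|MS\|),\qquad\sigma_t=\max_S\sigma_t^S=k_t(q)\le1.$$

Both norms $\|MS\|$ are positive constants and $2^t\le\kappa L$. Hence

$$(\sigma_{t-1}^S)^2\le CL\,\sigma_t^S,\qquad\sigma_{t-1}^2\le CL\,\sigma_t.\tag{8}$$

Let $\delta_t=L^{C_1t}\delta$ for a sufficiently large constant $C_1$. Taking $C_0$ larger still makes $\delta_T\le1/L$. The next three claims hold with overwhelming probability for all $t\le T$ and $n\le N+1$.

**Claim 7.** $\ \|K_t^S(n)-k_t(\eta^2(n-1)M)S\|\le\delta_t\sigma_t^S$.

*Proof.* The case $t=0$ is exact. Assume the claim for $t-1$, so that $\|K_{t-1}^S(m)\|\le2\sigma_{t-1}^S$. We make three replacements in Equation 4.

1. Replace $\omega_m^2x_mx_m^\top$ by $M$. By Claim 6 this costs at most $L^C\delta(\sigma_{t-1}^S)^2$.
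2. Replace both factors $K_{t-1}^S(m)$ by $k_{t-1}(\eta^2(m-1)M)S$. This costs at most $C\delta_{t-1}(\sigma_{t-1}^S)^2$.
3. In each eigendirection of $M$ within the range of $S$, what remains is a left Riemann sum for the integral defining $k_t$. The integrand is monotone, so passing to the integral costs at most $(\sigma_{t-1}^S)^2/N$.

By Equation 8, the total is at most $L^C\delta_{t-1}\sigma_t^S\le\delta_t\sigma_t^S$. ∎

We abbreviate the superscript $\Pi^\perp$ to $\perp$, and measure the interaction by

$$F_t=A_t-A_t^\Pi-A_t^\perp,\qquad\Gamma_t=(A_t^\Pi)^\top A_t^\perp,\qquad E_t=K_t-K_t^\Pi-K_t^\perp.$$

With $\bar A_t=A_t^\Pi+A_t^\perp$, these satisfy

$$E_t=\Gamma_t+\Gamma_t^\top+F_t^\top\bar A_t+\bar A_t^\top F_t+F_t^\top F_t.\tag{9}$$

**Claim 8.** *For $t\ge1$ we have $\|F_t(n)\|_F\le\delta_t\sqrt{\sigma_t}$, $\ \|\Gamma_t(n)\|_*\le\delta_t\sigma_t$ and $\|E_t(n)\|_F\le\delta_t\sigma_t$.*

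*Proof.* We use induction, starting from $E_0=0$. Row $m<n$ of $F_t(n)$ is $\eta\omega_mx_m^\top E_{t-1}(m)$, and $E_{t-1}(m)$ is predictable. Equations 7 and 8 give

$$\|F_t(n)\|_F\le L^C\delta_{t-1}\sigma_{t-1}\le L^C\delta_{t-1}\sqrt{\sigma_t}.$$

Next,

$$\Gamma_t(n)=\eta^2\sum_{m<n}K_{t-1}^\Pi(m)\,\omega_m^2x_mx_m^\top K_{t-1}^\perp(m).$$

Since $\Pi M\Pi^\perp=0$, Claims 6 and 7 give $\|\Gamma_t(n)\|\le L^C\delta\sigma_{t-1}^2$. This matrix has rank at most $r$, so its nuclear and Frobenius norms are at most $L^C\delta\sigma_t$.

Finally, $\|\bar A_t\|\le C\sqrt{\sigma_t}$ by Claim 7. Equation 9 then yields $\|E_t(n)\|_F\le L^C\delta_{t-1}\sigma_t$. All three bounds follow when $C_1$ is large enough. ∎

**Claim 9.** *Let $\bar K=k_T(\eta^2NM)$. Let $X_t$ be the matrix with rows $\eta\omega_m(A_t(m)x_m)^\top$ for $m\le N$. Then*

$$\|K_T(N+1)-\bar K\|_*\le C\delta_T\operatorname{tr}\bar K,\qquad\|A_t(n)\|^2\le2,\qquad\|X_t\|\le2.$$

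*Proof.* We have $r\sigma_T+d\sigma_T^\perp\le C\operatorname{tr}\bar K$. By Claim 7,

$$\|K_T^\Pi+K_T^\perp-\bar K\|_*\le\delta_T(r\sigma_T+d\sigma_T^\perp),\qquad\|\bar A_T\|_F^2\le C\operatorname{tr}\bar K.$$

Equation 9, Claim 8 and the inequality $\|F^\top A\|_*\le\|F\|_F\|A\|_F$ give $\|E_T\|_*\le C\delta_T\operatorname{tr}\bar K$. This proves the first bound.

For the second, $\|K_t(n)\|\le(1+2\delta_t)\sigma_t\le2$. For the third, apply Claim 6 to

$$X_t^\top X_t=\eta^2\sum_mA_t(m)\,\omega_m^2x_mx_m^\top A_t(m)^\top.$$

Its norm is at most $2q+L^C\delta\le4$. ∎

## Appendix C. Finite Width and the Proof of Theorem 2

Put $\xi=\varepsilon+H^{-1/2}$ and $\zeta=N^3\xi$. By Equation 5, we have $H\ge N^8$ and $\zeta\le\sigma_T/N$. With overwhelming probability,

$$\|G^\top G/H-I\|\le C\sqrt{NT/H},\qquad|G^\top\mathbf 1|\le2\sqrt{NTH},\qquad\sup_{|\psi|=1}|G\psi|_4\le2H^{1/4}.$$

The first two are the standard bounds for Gaussian singular values and chi-squared variables. For the third, the Chevet–Gordon inequality bounds the mean of the supremum by $\sqrt{NT}+(3H)^{1/4}$. The supremum is a 1-Lipschitz function of $G$, so Gaussian concentration applies (see Vershynin, 2018).

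Since $|\tanh z-z|\le z^2$, it follows that

$$\bigl|\hat h(\psi)-G\psi/\sqrt H\bigr|\le36\varepsilon d,\qquad\bigl|\hat h(\psi)^\top\hat h(\psi')-\psi^\top\psi'\bigr|\le N^2\xi\tag{10}$$

whenever $|\psi|,|\psi'|\le3\sqrt d$. These bounds are uniform, so they apply to vectors that depend on $G$.

We treat the fresh inputs as episodes $N+1,\dots,2N$ in which no update is made. For these, $A_t(n)=A_t(N+1)$. Let $e_{n,t}=\psi_{n,t}-\psi^\circ_{n,t}$, and write $e_{n,t}^{(s)}$ for its block $s$.

**Claim 10.** *There is $\Lambda=L^C$ such that, with overwhelming probability,*

$$|c_n-\omega_n|\le N\xi\qquad(n\le N),\tag{11}$$

$$|e_{n,t}^{(s)}|\le\Lambda^{\min(s,t)}\zeta\qquad(n\le2N,\ \ s,t\le T).\tag{12}$$

*Proof.* We use induction on $n$. Within an episode we prove Equation 12 for $t=1,\dots,T$ in order, and then Equation 11.

Since $\Lambda^T=d^{o(1)}$, Equation 12 implies $|e_{n,t}|\le d^{o(1)}\zeta$. Also $|\psi^\circ_{n,t}|\le2\sqrt d$ by Claim 9. So every coefficient vector already treated has norm at most $3\sqrt d$, and Equation 10 applies to it.

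*The states.* In block $s$ of Equation 2, replace $c_m$ by $\omega_m$ and $\hat h(\psi)^\top\hat h(\psi')$ by $\psi^\top\psi'$. Each coordinate changes by at most $\eta L^CN^2\xi$, so the block changes by at most $\zeta$. This settles the case $\min(s,t)=1$.

For $s,t\ge2$, the remaining error in coordinate $m<n$ is

$$\eta\omega_m\Bigl(\psi_{m,s-1}^{\circ\top}e_{n,t-1}+e_{m,s-1}^\top\psi^\circ_{n,t-1}+e_{m,s-1}^\top e_{n,t-1}\Bigr).$$

Put $j=\min(s,t)-1$. We bound the three terms as vectors indexed by $m$.

- The first is a subvector of $X_{s-1}e_{n,t-1}^{(s-1)}$. By Claim 9 its norm is at most $2\Lambda^j\zeta$.
- The second has entries $\eta\omega_mw_m^\top x_n$, where $w_m=A_{t-1}(n)^\top e_{m,s-1}^{(t-1)}$. Each $w_m$ is determined before episode $n$ and has norm at most $2\Lambda^j\zeta$. By Equation 7, $|w_m^\top x_n|\le L|w_m|$. The vector therefore has norm at most $L^C\Lambda^j\zeta$.
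- The third has norm at most $d^{o(1)}\zeta^2\le\zeta$.

The total is at most $L^C\Lambda^j\zeta$, with $C$ independent of $\Lambda$. This proves Equation 12 when $\Lambda$ is a large enough power of $L$.

*The scalar.* Compare $Y$ from Equation 3 with the matrix whose nonzero rows are $\eta\omega_m(G\psi^\circ_{m,s-1})^\top/\sqrt H$. Different values of $s$ use different blocks, so the latter has norm at most $\max_s\|X_s\|\,\|G\|/\sqrt H\le4$. By Equations 10–12 for the earlier episodes, corresponding rows differ by at most $\eta d^{-1/2}$. Hence $\|Y\|\le5$ and $\|W\|\le10$.

Using $|1-\tanh'z|\le z^2$ and Equation 3, we obtain

$$|f_n|\le6\varepsilon\sqrt d,\qquad\sqrt H\,|b_T-v|\le36\varepsilon^2d,\qquad\sqrt H\,|W^\top v|=\frac{|Y^\top G^\top\mathbf 1|}H\le10\sqrt{\frac{NT}H}.$$

For $t<T$, the recursion for the adjoints now gives

$$\sqrt H\,|b_t|\le10^T\bigl(\sqrt{NT/H}+36\varepsilon^2d\bigr)\le L^C\sqrt N\,\xi.$$

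The perturbations of episode $n$ are fresh, so $|b_t^\top u_{n,t}|\le L|b_t|$ with overwhelming probability. Moreover,

$$\sqrt H\dot f_n=\sqrt H|b_T|\,g_n+\sqrt H\sum_{t<T}b_t^\top u_{n,t},\qquad\sqrt H|v|=1.$$

It follows that $|\sqrt H\dot f_n-g_n|\le L^C\sqrt N\xi$. Together with the bound on $f_n$, this gives $|c_n-\omega_n|\le L^C\sqrt N\xi\le N\xi$. ∎

*Proof of Theorem 2.* Let $x,x'$ be two of the fresh inputs. Equations 10 and 12 give

$$\left|\frac{h_T(x)^\top h_T(x')}{\varepsilon^2H}-x^\top K_T(N+1)x'\right|\le d\zeta\le\delta\sigma_T\le\delta\operatorname{tr}\bar K.$$

The symmetric matrix $K_T(N+1)-\bar K$ is independent of the fresh inputs. With overwhelming probability, all their coordinates in its eigenbasis are at most $L$ in magnitude. By Claim 9,

$$|x^\top(K_T(N+1)-\bar K)x'|\le CL^2\delta_T\operatorname{tr}\bar K.$$

Finally, $\bar K/\operatorname{tr}\bar K=M^p/\operatorname{tr}M^p$. The theorem follows with $Z=\varepsilon^2H\operatorname{tr}\bar K$ and $C_0$ large enough. ∎
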